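# A Monotone Operator That Forces a Strongly Convex Kernel in Bregman Splitting for Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial Bregman splitting algorithm of Abass and Adamu is formulated in reflexive Banach spaces, but it assumes a strongly convex kernel. We show that this assumption cannot be removed, even if the kernel is chosen with full knowledge of the forward operator. On every separable infinite-dimensional Banach space we construct one inverse strongly monotone operator $A$ with the following property: for every continuous convex Gâteaux differentiable $g$ and every $\lambda>0$, the operator $\nabla g-\lambda A$ is monotone if and only if $g$ is $\lambda$-strongly convex. We deduce that a Banach space has an equivalent 2-uniformly convex norm if and only if every Lipschitz monotone operator on it is dominated by a continuous convex function. In each reflexive space without such a norm, for instance $L_3[0,1]$, one continuously differentiable forward operator makes the algorithm fail for every everywhere-defined kernel and all step parameters. The backward operator, the fixed point constraint and the starting point in this failure depend on the kernel and the parameters.

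**MSC:** 47H05, 47J25, 46B03, 46B20

**Keywords:** Monotone inclusion problem; Bregman distance; Relative Lipschitz continuity; Renorming

## 1. Introduction

Let $E$ be a real Banach space and $E^*$ its dual. Given a Lipschitz monotone operator $A:E\to E^*$, a maximal monotone operator $B:E\to2^{E^*}$ and a mapping $T:E\to E$ with fixed point set $F(T)$, we consider the problem of finding a point of
$$\Delta:=F(T)\cap(A+B)^{-1}(0).\tag{1.1}$$

In Hilbert spaces, the forward-backward method of Lions and Mercier [11] finds a zero of $A+B$ when $A$ is inverse strongly monotone. Tseng [18] added a correction step that handles all Lipschitz monotone operators, and Shehu [15] carried this method to 2-uniformly convex and uniformly smooth spaces. Sunthrayuth *et al.* [17] replaced the duality mapping by the gradient of a convex kernel $g$ on a reflexive space. Their step from $z$ to $y$ is
$$\begin{cases}w=(\nabla g+\lambda B)^{-1}(\nabla g(z)-\lambda Az),\\ y=\nabla g^*(\nabla g(w)-\lambda(Aw-Az)).\end{cases}\tag{1.2}$$
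Recently, Abass and Adamu [1] combined (1.2) with inertia, anchoring and Bregman strongly nonexpansive mappings, for $N$ problems in parallel. For $N=1$ their method is as follows.

---

**Algorithm 1** ([1, Algorithm 2] with $N=1$).

**Initialization:** Take $\lambda^1,\mu>0$, $\theta^k,\alpha^k,\beta^k\in[0,1]$, $\eta^k\ge0$ and $x^0,x^1\in E$.

**Step 1:** Set $z^k=\nabla g^*((1-\theta^k)\nabla g(x^k)+\theta^k\nabla g(x^{k-1}))$.

**Step 2:** Obtain $w^k,y^k$ from $z^k$ by (1.2) with $\lambda=\lambda^k$, and set
$$\lambda^{k+1}=\min\Big\{\frac{\mu\|z^k-w^k\|}{\|Az^k-Aw^k\|},\ \lambda^k+\eta^k\Big\},$$
where the quotient is $+\infty$ if $Az^k=Aw^k$.

**Step 3:** Set $u^k=\nabla g^*((1-\beta^k)\nabla g(z^k)+\beta^k\nabla g(Ty^k))$.

**Step 4:** Set $x^{k+1}=\nabla g^*(\alpha^k\nabla g(x^0)+(1-\alpha^k)\nabla g(u^k))$.

---

Theorem 3.8 of [1] asserts strong convergence to a point of $\Delta$ under further conditions. Among them, $g$ must be bounded on bounded sets and strongly convex, with modulus $\sigma(g)>\mu$. The argument rests on the Fejér inequality for the Bregman distance,
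$$D_g(a,y)\le D_g(a,z),\qquad a\in(A+B)^{-1}(0).\tag{1.3}$$

**Remark 1.1.** *Such a kernel exists only if $E$ has an equivalent 2-uniformly convex norm; see Borwein et al. [5] and Lemma 2.4 below. In particular, the space $L_3[0,1]$ used in [1, Example 4.3] is not covered.*

There is a natural way to attempt a larger class of spaces, namely to fit the kernel to the operator. For gradients this is the relative smoothness of Bauschke *et al.* [4] and Lu *et al.* [12], which asks that $\nabla g-\lambda A$ be monotone. For general operators it is the relative Lipschitz condition of Stonyakin *et al.* [16] and Cohen *et al.* [8]:
$$\lambda\langle Az-Aw,y-w\rangle\le D_g(w,z)+D_g(y,w),\qquad y,w,z\in E.\tag{1.4}$$
Condition (1.4) implies (1.3) without strong convexity. In $L_p$ with $2<p<\infty$, it can be arranged for every convex gradient and every bounded linear operator (Section 4). This includes the operator of [1, Example 4.3].

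We therefore ask whether every Lipschitz monotone operator has a kernel of its own for which Algorithm 1 works. Defeating a given kernel is easy, since a rank-one operator suffices. Here one operator has to defeat all kernels, including those that concentrate their curvature exactly where that operator is steep. Our contributions are the following.

(i) On every separable infinite-dimensional Banach space there is a 1-inverse strongly monotone operator $A$ such that a continuous convex $g$ dominates $\lambda A$ (Definition 2.1) exactly when $g$ is $\lambda$-strongly convex (Theorem 3.5).

(ii) Every Lipschitz monotone operator on $E$ is dominated by a continuous convex function if and only if $E$ has an equivalent 2-uniformly convex norm (Theorem 3.6).

(iii) For the operator in (i), with $E$ reflexive, (1.4) holds exactly when $\lambda\le\sigma(g)$, and the same is true of (1.3) required for all $B$. If $\min\{\lambda^1,\mu\}>\sigma(g)$, then Algorithm 1 fails for a suitable $B$, a Bregman projection $T$ and a suitable starting point (Theorem 3.8).

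(iv) In every reflexive space with no equivalent 2-uniformly convex norm, one operator with a uniformly continuous derivative produces this failure for all kernels and all $\lambda^1,\mu>0$ (Theorem 3.8).

The closest earlier result known to us is that of [5], where strong convexity is the hypothesis. Here it is a conclusion. Related links between convex control functions and geometry were found by Cepedello Boiso [7] for Lipschitz functions and by Kalton *et al.* [10] for quadratic forms.

Our use of Baire's theorem resembles that of Borwein and Wang [6]. Prescribing a derivative by a uniformly small perturbation is in the spirit of Alberti [2]. The additional work is to preserve monotonicity while prescribing the derivative on a set that controls the curvature of every bounded convex function (Lemmas 3.2 and 3.3).

## 2. Preliminaries

Euclidean norms are written $|\cdot|$. An operator $A:E\to E^*$ is *1-inverse strongly monotone* if
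$$\|Au-Av\|^2\le\langle Au-Av,u-v\rangle,\qquad u,v\in E.$$
Such an operator is monotone and 1-Lipschitz.

A *kernel* is a continuous, convex, Gâteaux differentiable function $g:E\to\mathbb R$ whose gradient is a bijection of $E$ onto $E^*$. The inverse of $\nabla g$ is written $\nabla g^*$. Injectivity makes $g$ strictly convex. Every function allowed by Assumption (B3) of [1] on a reflexive space is a kernel.

The Bregman distance $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$ satisfies
$$D_g(u,v)+D_g(v,z)-D_g(u,z)=\langle\nabla g(z)-\nabla g(v),u-v\rangle.\tag{2.1}$$
For a nonempty compact convex set $C$, the Bregman projection $Ty=\operatorname{Proj}^g_C(y)$ is the minimizer of $D_g(\cdot,y)$ over $C$. It is the unique point of $C$ with
$$\langle\nabla g(y)-\nabla g(Ty),c-Ty\rangle\le0,\qquad c\in C.\tag{2.2}$$
By (2.1), $D_g(c,Ty)+D_g(Ty,y)\le D_g(c,y)$ for $c\in C$. The fixed points and the asymptotic fixed points of $T$ both form the set $C$. Hence $T$ is Bregman strongly nonexpansive in the sense of [1].

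For a function $g$ and a continuous operator $A$, put
$$S_g(x,h)=g(x+h)+g(x-h)-2g(x),$$
$$I_A(x,h)=\int_0^1\langle A(x+\tau h)-A(x-\tau h),h\rangle\,d\tau.$$
A continuous convex $g$ is *$\sigma$-strongly convex* on a convex set $O$ if $S_g(x,h)\ge\sigma\|h\|^2$ whenever $x\pm h\in O$. For a kernel and $O=E$, restriction to lines shows that this is equivalent to $D_g(u,v)\ge\frac\sigma2\|u-v\|^2$. We write $\sigma(g)\ge0$ for the largest such constant.

**Definition 2.1.** *A convex function $g$ dominates $A$ on an open convex set $O$ if $S_g(x,h)\ge I_A(x,h)$ whenever $x\pm h\in O$.*

If $g$ is Gâteaux differentiable and $\nabla g-A$ is monotone, then integration along lines shows that $g$ dominates $A$. The quantity $I_A$ is linear in $A$. It is nonnegative for monotone $A$, and at most $L\|h\|^2$ for $L$-Lipschitz $A$. For continuously differentiable $A$,
$$I_A(x,h)=\int_{-1}^1(1-|\tau|)\langle DA(x+\tau h)h,h\rangle\,d\tau.\tag{2.3}$$
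We shall use the standard fact that a bounded convex function on an open ball is Lipschitz on every smaller concentric ball.

**Lemma 2.2.** *Let continuous operators $A_k$ converge to $A$ uniformly on bounded sets. Suppose that the convex function $g_k:O\to[-M,M]$ dominates $A_k$ on $O$ for each $k$. Then $\{g_k\}$ has a pointwise cluster point, and each such cluster point is convex and dominates $A$ on $O$.*

*Proof.* The space $[-M,M]^O$ is compact by Tychonoff's theorem. Since $I_{A_k}(x,h)\to I_A(x,h)$, all the required inequalities pass to cluster points. ∎

A norm is *2-uniformly convex* if its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$.

**Lemma 2.3.** [3] *The square of a 2-uniformly convex norm is $\sigma$-strongly convex for some $\sigma>0$.*

The next lemma is essentially known (see [5, 13]). We prove the form that we need.

**Lemma 2.4.** *Suppose that $E$ has no equivalent 2-uniformly convex norm. Then $E$ has a separable closed subspace $E_0$ such that no open ball of $E_0$ centred at $0$ carries a bounded 1-strongly convex function.*

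*Proof.* Suppose first that the open unit ball $O$ of $E$ carries such a function $g$, and put $f(x)=S_g(0,x)$. Then $f$ is even, bounded and 2-strongly convex, with $f(0)=0$ and $f(x)\ge\|x\|^2$. It is $K$-Lipschitz on the closed ball of radius $3/4$ for some $K\ge1$. Thus $C=\{f\le1/4\}$ lies in the closed ball of radius $1/2$ and is the unit ball of an equivalent norm $\|\cdot\|_C$.

If $x\pm h\in C$, then $f(x)\le1/4-\|h\|^2$ and $\|x\|,\|h\|\le1/2$. The Lipschitz bound gives $(1+\|h\|^2/K)x\in C$, so $\|x\|_C\le1-\|h\|^2/(2K)$. The new norm is therefore 2-uniformly convex, a contradiction.

Now fix $M\in\mathbb N$. We have shown that the inequalities expressing convexity and 1-strong convexity have no common solution in $[-M,M]^O$. By compactness, finitely many of them are already inconsistent. Hence there is a finite-dimensional subspace $F_M$ whose open unit ball carries no 1-strongly convex function bounded by $M$. Let $E_0$ be the closed span of all the $F_M$. Balls of other radii $r$ are excluded by the scaling $g\mapsto r^{-2}g(r\,\cdot)$. ∎

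Dvoretzky's theorem [9] states that for every infinite-dimensional Banach space $X$ and every $n$ there is a linear map $V:\mathbb R^n\to X$ with $|q|/2\le\|Vq\|\le|q|$ for all $q$.

**Lemma 2.5.** *Let $E$ be infinite-dimensional, let $W:E\to\mathbb R^m$ be bounded and linear, and let $x,d\in E$. For every $n$ there is a linear map $U:E\to\mathbb R^n$ with $\|U\|\le1$ and $Ux=Ud=0$, such that each $q\in\mathbb R^n$ equals $U\xi$ for some $\xi\in\ker W$ with $\|\xi\|\le7|q|$.*

*Proof.* Let $Y\subset E^*$ be the span of the coordinates of $W$. Choose a finite-dimensional subspace $F\subset E$ containing $x$ and $d$ such that $\|f|_F\|\ge\|f\|/2$ for all $f\in Y$. Apply Dvoretzky's theorem to the annihilator $F^\perp$, and define $U$ by $\langle U\xi,q\rangle=\langle Vq,\xi\rangle$. Then $\|U\|\le1$ and $U$ vanishes on $F$.

For $f\in Y$, restriction to $F$ gives $\|f\|\le2\|Vq+f\|$. Hence $\|Vq\|\le3\|Vq+f\|$. By the Hahn–Banach theorem,
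$$\|(Vq)|_{\ker W}\|=\operatorname{dist}(Vq,Y)\ge|q|/6.$$
The image under $U$ of the unit ball of $\ker W$ is thus a convex subset of $\mathbb R^n$ whose support function is at least $|q|/6$. It contains the open ball of radius $1/6$, and the claim follows. ∎

## 3. Main Result

The construction takes place in the following setting.

**Assumption 3.1.** *$E$ is an infinite-dimensional real Banach space and $E_0$ is a separable closed subspace of $E$.*

Let $\mathcal K$ be the set of bounded linear maps $H:E\to E^*$ such that
$$\|Hh\|^2\le\langle Hh,h\rangle,\qquad h\in E.$$
This set is closed and convex. It contains $f\otimes f:h\mapsto f(h)f$ whenever $\|f\|\le1$.

Let $\mathcal A_0$ consist of the operators $A=W^*\circ F\circ W$ such that:

- $W:E\to\mathbb R^m$ is bounded and linear, for some $m$;
- $F:\mathbb R^m\to\mathbb R^m$ is smooth, and its derivatives of every positive order are bounded;
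- $DA(u)\in\mathcal K$ for every $u\in E$.

Let $\mathcal A$ be the closure of $\mathcal A_0$ under uniform convergence on bounded sets. It is completely metrizable and contains $0$. Averaging $DA$ along segments and passing to limits shows that every member of $\mathcal A$ is 1-inverse strongly monotone. Every member also maps bounded sets to relatively compact sets.

We first build a finite-dimensional perturbation. It is a sum of sawtooth functions at $J$ scales, and auxiliary variables switch the phase of each sawtooth.

For $t\in\mathbb R$ and $n\in\mathbb Z$, let $\rho(t,n)=\operatorname{dist}(t,3n+6\mathbb Z)$. Then
$$\rho(t,n\pm1)=3-\rho(t,n).\tag{3.1}$$
Fix a smooth 6-periodic function $\psi$ with $\psi(t)=t$ for $|t|\le5/2$. Fix a smooth 2-periodic function $\varphi$ that equals $0$ on $[-1/4,1/4]$ and $3$ on $[3/4,5/4]$. The function $\omega(t,t')=\psi(t-\varphi(t'))$ has gradient $(1,0)$ on the open set
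$$\Omega=\{(t,t'):\ |t'-n|<1/4\text{ and }\rho(t,n)<5/2\text{ for some }n\in\mathbb Z\}.$$
Choose a smooth $\chi:\mathbb R^2\to[0,1]$, with the same periods as $\omega$, that vanishes outside $\Omega$ and satisfies
$$\chi(t,n)=1\quad\text{whenever }n\in\mathbb Z\text{ and }\rho(t,n)\le9/4.\tag{3.2}$$

Given integers $m\ge1$ and $J\ge2$, put $\Lambda=J^{2/3}$ and $r_j=J^{-2j}$ for $1\le j\le J$. For $p\in\mathbb R^m$ and $q=(q_{ij})\in\mathbb R^{mJ}$, define
$$\zeta_{ij}=\Big(\frac{p_i}{r_j},\frac{\Lambda q_{ij}}{r_j}\Big),\qquad \pi_j=\prod_{l<j}\prod_{i=1}^m\chi(\zeta_{il}),$$
$$s(p,q)=\frac1J\sum_{j=1}^J\pi_j\in[0,1],\qquad \Phi_i(p,q)=\frac1J\sum_{j=1}^Jr_j\pi_j\,\omega(\zeta_{ij}).$$
The map $\Phi=(\Phi_1,\dots,\Phi_m)$ is smooth, with bounded derivatives of every order. Let $P(p,q)=p$.

**Lemma 3.2.** *There is a constant $C_m$, independent of $J$, such that everywhere*
$$|\Phi|\le C_mJ^{-2},\qquad \|D\Phi-sP\|\le C_mJ^{-1/3}.$$

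*Proof.* The first bound holds because $\omega$ is bounded. Let $e_i$ and $e_{ij}$ be the coordinate vectors of $p_i$ and $q_{ij}$. Then
$$\nabla\Phi_i-se_i=\frac1J\sum_j\pi_j\big[(\partial_1\omega(\zeta_{ij})-1)e_i+\Lambda\,\partial_2\omega(\zeta_{ij})e_{ij}\big]+\frac1J\sum_jr_j\omega(\zeta_{ij})\nabla\pi_j.$$
If the $j$th term of the first sum is nonzero, then $\zeta_{ij}\notin\Omega$, and so $\pi_l=0$ for all $l>j$. That sum therefore has at most one nonzero term, and it contributes $O(\Lambda/J)$.

In the second sum, $\nabla\pi_1=0$ and $|\nabla\pi_j|\le CmJ\Lambda/r_{j-1}$ for $j\ge2$, with $C$ absolute. Since $r_j/r_{j-1}=J^{-2}$, it contributes $O(m\Lambda/J)$. Finally, $\Lambda/J=J^{-1/3}$. ∎

The next lemma shows that curvature on the set $\{s=1\}$ forces almost the same curvature on a large scale.

**Lemma 3.3.** *Fix $p,v\in\mathbb R^m$ and $R,M,c,\varepsilon>0$. The following holds for all sufficiently large $J$. Let*
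$$G:[-1,1]\times\{q\in\mathbb R^{mJ}:|q|\le R\}\to[-M,M]$$
*be convex in $q$. Suppose that*
$$G(t+\delta,q)+G(t-\delta,q)-2G(t,q)\ge c\delta^2\tag{3.3}$$
*whenever $[t-\delta,t+\delta]\subset[-1,1]$ and $s(p+\tau v,q)=1$ for all $\tau$ in that interval. Then*
$$G(1,0)+G(-1,0)-2G(0,0)\ge c-\varepsilon.$$

*Proof.* We use a discrete maximum principle. Choose $\delta>0$ with $1/\delta\in\mathbb N$ and $\delta|v|\le r_J/4$. Let $\Sigma$ be the finite set of points $(t,q)$ in the domain of $G$ for which $t\in\delta\mathbb Z$ and all the numbers $\Lambda q_{ij}/r_j$ are integers. On $\Sigma$, put
$$\rho_{ij}(t,q)=\rho\Big(\frac{p_i+tv_i}{r_j},\frac{\Lambda q_{ij}}{r_j}\Big).$$
Let $\nu=J^{-7/6}$, so that $\nu J=J^{-1/6}$ and $\nu\Lambda^2=J^{1/6}$. Set
$$c'=c-2\nu J(|v|^2+1),\qquad b=\tfrac12\big(G(1,0)-G(-1,0)\big),$$
and let $(t,q)$ maximize over $\Sigma$ the function
$$\Psi(t,q)=G(t,q)-bt-\frac{c'}2t^2-\nu\Lambda^2|q|^2-\nu\sum_{i,j}r_j^2\rho_{ij}(t,q)^2.$$
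Since $\rho_{ij}\le3$ and $\sum_jr_j^2\le1$,
$$\Psi(t,q)\ge\Psi(0,0)\ge G(0,0)-9m\nu.\tag{3.4}$$
It follows that
$$J^{1/6}|q|^2\le3M+|c'|/2+9m\nu.\tag{3.5}$$
Thus $|q|\to0$ as $J\to\infty$, uniformly in $G$. Take $J$ so large that $|q|+r_1/\Lambda\le R$.

We claim that $\rho_{ij}(t,q)\le2$ for all $i,j$. Suppose that this fails for some pair, and average $\Psi$ over the two points $(t,q\pm(r_j/\Lambda)e_{ij})\in\Sigma$. By convexity, the average of $G$ is at least $G(t,q)$. The average of $\nu\Lambda^2|q|^2$ increases by $\nu r_j^2$. By (3.1), $\rho_{ij}^2$ drops from more than $4$ to less than $1$ at both points, and the other terms are unchanged. So the average of $\Psi$ exceeds its maximum by at least $2\nu r_j^2$, which is impossible.

Next we claim that $|t|=1$. Otherwise $(t\pm\delta,q)\in\Sigma$. For $|\tau-t|\le\delta$, the first claim and the choice of $\delta$ give $\rho_{ij}(\tau,q)\le9/4$. Hence $s(p+\tau v,q)=1$ by (3.2), and (3.3) applies. On this interval the nearest lattice point in the definition of $\rho_{ij}$ does not change, so the second difference of $r_j^2\rho_{ij}^2$ equals $2\delta^2v_i^2$. Therefore
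$$\Psi(t+\delta,q)+\Psi(t-\delta,q)-2\Psi(t,q)\ge(c-c'-2\nu J|v|^2)\delta^2>0,$$
again contradicting maximality.

Convexity in $q$ gives $G(t,q)\le G(t,0)+2M|q|/R$. Since $t=\pm1$, we also have $G(t,0)-bt=\frac12(G(1,0)+G(-1,0))$. Inserting these facts in (3.4), we obtain
$$G(1,0)+G(-1,0)-2G(0,0)\ge c'-18m\nu-4M|q|/R.$$
By (3.5), the right side tends to $c$ as $J\to\infty$, uniformly in $G$. ∎

For $x,d\in E$ with $d\ne0$ and $n\in\mathbb N$, let $O_n$ be the open $1/n$-neighbourhood of the segment $[x-d,x+d]$. Let $\mathcal F(x,d,n)$ be the set of $A\in\mathcal A$ that are dominated on $O_n$ by some convex $g:O_n\to[-n,n]$ with
$$S_g(x,d)\le(1-1/n)\|d\|^2.\tag{3.6}$$

**Lemma 3.4.** *Under Assumption 3.1, each set $\mathcal F(x,d,n)$ is closed and nowhere dense in $\mathcal A$.*

*Proof.* Closedness follows from Lemma 2.2, since (3.6) also passes to cluster points. It remains to approximate a given $A=W^*FW\in\mathcal A_0$ by members of $\mathcal A_0\setminus\mathcal F(x,d,n)$.

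*Step 1: the perturbation.* Choose $f\in E^*$ with $\|f\|=1$ and $f(d)=\|d\|$. After adding a coordinate, we may assume that $f$ is one of the $m$ coordinates of $W$. Then $f\otimes f=W^*QW$ for a coordinate projection $Q$.

Fix $\gamma\in(0,1/(2n))$ and put $\kappa=1/(5(\|W\|^2+1))$. For each $J$, take $U:E\to\mathbb R^{mJ}$ from Lemma 2.5 and write $\widetilde W=(W,U)$. Then $\kappa\|\widetilde W\|^2\le1/5$ for every $J$. Define
$$A'u=(1-\gamma)W^*\big[F(Wu)+(Q-DF(Wu))\Phi(\widetilde Wu)\big]+\gamma\kappa\,\widetilde W^*\widetilde Wu.$$
The derivatives $DF$ and $D^2F$ are bounded. Hence Lemma 3.2 gives, with $s=s(\widetilde Wu)$,
$$DA'(u)=(1-\gamma)\big[(1-s)DA(u)+s\,f\otimes f\big]+\gamma H(u),\tag{3.7}$$
where
$$H(u)=\widetilde W^*(\kappa I+Z(u))\widetilde W,\qquad\|Z(u)\|\le C\gamma^{-1}J^{-1/3}.$$
Here and below, $C$ is independent of $u$, $J$ and $\gamma$. For large $J$ we have $\|Z(u)\|\le\kappa/2$, and then
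$$\|H(u)h\|^2\le\tfrac94\kappa^2\|\widetilde W\|^2|\widetilde Wh|^2\le\tfrac\kappa2|\widetilde Wh|^2\le\langle H(u)h,h\rangle.$$
So $H(u)\in\mathcal K$. By (3.7) and the convexity of $\mathcal K$, we get $A'\in\mathcal A_0$. We also get
$$\langle DA'(u)h,h\rangle\ge(1-\gamma)f(h)^2\quad\text{whenever }s(\widetilde Wu)=1.\tag{3.8}$$
Moreover,
$$\|A'u-Au\|\le\gamma(\|Au\|+\|u\|)+CJ^{-2}.$$
It therefore suffices to prove that, for each fixed $\gamma$, we have $A'\notin\mathcal F(x,d,n)$ when $J$ is large.

*Step 2: functions that dominate $A'$.* Fix $\varepsilon\in(0,1/(2n))$ with $(8n^2+1)\varepsilon<\|d\|^2/(2n)$. Take $J$ large enough for Step 1 and for Lemma 3.3 with this $\varepsilon$ and
$$p=Wx,\quad v=Wd,\quad R=\varepsilon/7,\quad M=n,\quad c=(1-\gamma)\|d\|^2.$$
Let a convex $g:O_n\to[-n,n]$ dominate $A'$. For $|t|\le1$ and $|q|\le R$, set
$$G(t,q)=\inf\{g(x+td+\xi):\ W\xi=0,\ U\xi=q,\ \|\xi\|\le\varepsilon\}.$$
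By Lemma 2.5 the infimum is over a nonempty set. Thus $G$ is convex and takes values in $[-n,n]$.

To verify (3.3), let $t,\delta,q$ be as in that condition, and let $\xi_+,\xi_-$ be admissible for $q$. Put
$$u=x+td+\tfrac12(\xi_++\xi_-),\qquad h=\delta d+\tfrac12(\xi_+-\xi_-).$$
Then $u\pm h=x+(t\pm\delta)d+\xi_\pm$ and $f(h)=\delta\|d\|$. Since $Ux=Ud=0$,
$$\widetilde W(u+\tau h)=(p+(t+\tau\delta)v,\ q).$$
Hence (3.8) holds along $[u-h,u+h]$. Domination and (2.3) give
$$g(u+h)+g(u-h)\ge2g(u)+c\delta^2\ge2G(t,q)+c\delta^2.$$
Taking the infimum over $\xi_+$ and $\xi_-$ proves (3.3).

Clearly $G(\pm1,0)\le g(x\pm d)$. If $\|\xi\|\le\varepsilon$, then $x-\xi/(2n\varepsilon)\in O_n$, and convexity gives $g(x-\xi)\le g(x)+4n^2\varepsilon$. It follows that $g(x+\xi)\ge g(x)-4n^2\varepsilon$, so $G(0,0)\ge g(x)-4n^2\varepsilon$. Lemma 3.3 now yields
$$S_g(x,d)\ge(1-\gamma)\|d\|^2-(8n^2+1)\varepsilon>(1-1/n)\|d\|^2.$$
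Thus no such $g$ satisfies (3.6). ∎

**Theorem 3.5.** *Let Assumption 3.1 hold. There is a dense $G_\delta$ set of operators $A\in\mathcal A$ with the following property. If $\lambda>0$ and a continuous convex function $g$ dominates $\lambda A$ on an open convex set $O\subset E$, then $g$ is $\lambda$-strongly convex on $O\cap E_0$.*

*In particular, if $E$ is separable and $E_0=E$, then a continuous convex $g$ dominates $\lambda A$ on $O$ if and only if it is $\lambda$-strongly convex on $O$. For Gâteaux differentiable $g$, both conditions are equivalent to monotonicity of $\nabla g-\lambda A$ on $O$.*

*Proof.* Let $\mathcal D$ be a countable dense subset of $E_0$. By Lemma 3.4 and Baire's theorem, the operators lying in none of the sets $\mathcal F(x,d,n)$, with $x,d\in\mathcal D$, $d\neq0$ and $n\in\mathbb N$, form a dense $G_\delta$ set. Let $A$ be one of them, and let $g$ dominate $\lambda A$ on $O$.

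Take $x,d\in\mathcal D$ with $d\ne0$ and $x\pm d\in O$. The segment $[x-d,x+d]$ is compact and $g$ is continuous. So for all large $n$ we have $O_n\subset O$ and $|g/\lambda|\le n$ on $O_n$. Since $A\notin\mathcal F(x,d,n)$,
$$S_g(x,d)>\lambda(1-1/n)\|d\|^2.$$
Letting $n\to\infty$ and using the continuity of $g$ proves the first assertion.

Conversely, let $g$ be $\lambda$-strongly convex on $O$. Since $A$ is 1-Lipschitz, $g$ dominates $\lambda A$. If $g$ is Gâteaux differentiable, then also
$$\langle\nabla g(u)-\nabla g(v),u-v\rangle\ge\lambda\|u-v\|^2\ge\lambda\langle Au-Av,u-v\rangle,$$
so $\nabla g-\lambda A$ is monotone. Monotonicity implies domination, as noted after Definition 2.1. ∎

**Theorem 3.6.** *For a real Banach space $E$, the following are equivalent.*

(i) *$E$ has an equivalent 2-uniformly convex norm.*

(ii) *Every Lipschitz monotone operator $E\to E^*$ is dominated on $E$ by a continuous convex function.*

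(iii) *Every 1-inverse strongly monotone operator $E\to E^*$ with a uniformly continuous Fréchet derivative is dominated, on some open ball centred at $0$, by a continuous convex function.*

*Proof.* If (i) holds, then by Lemma 2.3 a large multiple of the square of the new norm dominates any given Lipschitz operator. This gives (ii), and (ii) implies (iii).

Suppose that (i) fails. Then $E$ is infinite-dimensional. Take $E_0$ from Lemma 2.4, and a corresponding operator $A_*\in\mathcal A$ from Theorem 3.5.

For each $n$ there is $A_n\in\mathcal A_0$ that is not dominated, on the open ball of radius $4^{-n}$ about $0$, by any convex function bounded in absolute value by $4^n$. Otherwise Lemma 2.2 would provide such a function for $A_*$. It would be continuous, hence 1-strongly convex on a ball of $E_0$, contrary to the choice of $E_0$.

Define
$$A=\sum_{n\ge1}2^{-n}(A_n-A_n(0)).$$
Each $DA_n$ is Lipschitz and takes values in $\mathcal K$, whose members have norm at most $1$. Hence $DA$ exists, is uniformly continuous and takes values in $\mathcal K$.

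Suppose that a continuous convex $g$ dominates $A$ on a ball about $0$. All summands are monotone, so $I_A\ge2^{-n}I_{A_n}$ and $2^ng$ dominates $A_n$ there. For large $n$, continuity at $0$ gives $|2^ng|\le4^n$ on the ball of radius $4^{-n}$. This contradicts the choice of $A_n$, so (iii) fails. ∎

We now return to Algorithm 1. Since it applies $T$ after the Tseng step, a single violation of monotonicity of $\nabla g-\lambda A$ can be made to recur at every iteration.

**Lemma 3.7.** *Let $E$ be reflexive, let $A$ be monotone and 1-Lipschitz, and let $g$ be a kernel. Suppose that $\nabla g-\lambda_*A$ is not monotone, where $\lambda_*>0$. Then there are points $a\ne\bar z$ and a number $M>0$ such that*
$$B=\partial(M\|\cdot-a\|),\qquad T=\operatorname{Proj}^g_{[a,\bar z]}$$
*give $\Delta=\{a\}$, and the following hold.*

(i) *Inequality (1.3) fails for $z=\bar z$ and $\lambda=\lambda_*$.*

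(ii) *If $\min\{\lambda^1,\mu\}\ge\lambda_*$ and $x^0=x^1=\bar z$, then Algorithm 1 gives $x^k=\bar z$ for all $k$, whatever the other parameters are.*

(iii) *If $\nabla g^*$ is norm continuous, there is a ball $V$ about $\nabla g(\bar z)$ such that $\|x^k-a\|\ge\|\bar z-a\|/2$ for all $k$, whenever $\min\{\lambda^1,\mu\}\ge\lambda_*$ and $\nabla g(x^0),\nabla g(x^1)\in V$.*

*Proof.* By hypothesis we can choose $a\ne\bar z$, and then $M>\|Aa\|$, so that $z=\bar z$ satisfies
$$\lambda_*\langle Az-Aa,\bar z-a\rangle>\langle\nabla g(\bar z)-\nabla g(a),\bar z-a\rangle,\tag{3.9}$$
$$\lambda_*^{-1}\|\nabla g(z)-\nabla g(a)\|+\|Az\|<M.\tag{3.10}$$
The operator $B$ is maximal monotone, and $Ba$ is the closed ball of radius $M$ in $E^*$. Thus $0\in(A+B)a$. If $x\ne a$ and $b\in Bx$, then
$$\langle Ax+b,x-a\rangle\ge(M-\|Aa\|)\|x-a\|>0.$$
Hence $\Delta=\{a\}$.

Let $z$ be any point satisfying (3.9) and (3.10), and perform (1.2) with $\lambda\ge\lambda_*$. By (3.10), $\nabla g(z)-\lambda Az\in\nabla g(a)+\lambda Ba$. Since $\nabla g$ is strictly monotone, $w=a$. Therefore $\nabla g(y)=\nabla g(a)+\lambda(Az-Aa)$. The right side of (3.9) is nonnegative, so (3.9) persists with $\lambda$ in place of $\lambda_*$. This means that
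$$\langle\nabla g(y)-\nabla g(\bar z),\bar z-a\rangle>0.$$
By (2.1), $D_g(a,y)>D_g(a,\bar z)$, which proves (i). By (2.2), $Ty=\bar z$.

Now let $V$ be a convex set containing $\nabla g(\bar z)$ such that every $z\in\nabla g^*(V)$ satisfies (3.9), (3.10) and $\|z-\bar z\|\le\|\bar z-a\|/2$. The singleton $\{\nabla g(\bar z)\}$ always qualifies. A small ball qualifies if $\nabla g^*$ is norm continuous.

Since $A$ is 1-Lipschitz, $\lambda^{k+1}\ge\min\{\mu,\lambda^k\}$, and so $\lambda^k\ge\lambda_*$ for all $k$. Suppose that $\nabla g(x^0)$, $\nabla g(x^{k-1})$ and $\nabla g(x^k)$ lie in $V$. Then $\nabla g(z^k)\in V$, so $Ty^k=\bar z$. By convexity, $\nabla g(u^k)$ and $\nabla g(x^{k+1})$ lie in $V$. Induction proves (ii) and (iii). ∎

We say that *Algorithm 1 fails for $(A,g,\lambda^1,\mu)$* if there are $B$, $T$ and $\bar z\notin\Delta\neq\emptyset$ as in Lemma 3.7 for which the iterates started at $\bar z$ remain there. The stopping rule $x^{k+1}=z^k$ of [1] then returns the non-solution $\bar z$.

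**Theorem 3.8.** *Let $E$ be a reflexive real Banach space.*

(a) *Suppose that $E$ is separable and infinite-dimensional. There is a 1-inverse strongly monotone operator $A$ such that, for every kernel $g$ and every $\lambda>0$, the following are equivalent:*

1. *$\lambda\le\sigma(g)$;*
2. *the relative Lipschitz condition (1.4) holds;*
3. *inequality (1.3) holds for every maximal monotone $B$ and every step (1.2);*
4. *$\nabla g-\lambda A$ is monotone.*

*Moreover, Algorithm 1 fails for $(A,g,\lambda^1,\mu)$ whenever $\min\{\lambda^1,\mu\}>\sigma(g)$.*

(b) *Suppose that $E$, separable or not, has no equivalent 2-uniformly convex norm. There is a 1-inverse strongly monotone operator $A$ with a uniformly continuous derivative for which conditions 2–4 are false for every kernel $g$ and every $\lambda>0$. Algorithm 1 fails for $(A,g,\lambda^1,\mu)$ for every kernel $g$ and all $\lambda^1,\mu>0$.*

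*Proof.* First let $A$ be any monotone 1-Lipschitz operator. Condition 1 implies condition 2, because
$$\lambda\langle Az-Aw,y-w\rangle\le\tfrac\lambda2\big(\|z-w\|^2+\|y-w\|^2\big).$$
For a step (1.2), put $b=\lambda^{-1}(\nabla g(z)-\nabla g(w))-Az\in Bw$. As in [1, Lemma 3.6], two applications of (2.1) give
$$D_g(a,y)=D_g(a,z)-D_g(w,z)-D_g(y,w)+\lambda\langle Az-Aw,y-w\rangle-\lambda\langle Aw+b,w-a\rangle.$$
If $0\in(A+B)a$, the last pairing is nonnegative. So condition 2 implies condition 3. Condition 3 implies condition 4 by Lemma 3.7(i).

For (a), take $A$ from Theorem 3.5 with $E_0=E$. Then condition 4 implies condition 1. The last assertion follows from Lemma 3.7 with $\lambda_*=\min\{\lambda^1,\mu\}$.

For (b), take an operator $A$ violating Theorem 3.6(iii). If $\nabla g-\lambda A$ were monotone, then $g/\lambda$ would dominate $A$. Hence condition 4 is always false, and so are conditions 2 and 3. Lemma 3.7 applies for every $\lambda_*>0$. ∎

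We record two consequences for [1, Theorem 3.8].

(i) Its conclusion cannot be extended to all Lipschitz monotone operators on any reflexive space without an equivalent 2-uniformly convex norm. This remains so if the kernel and the step parameters may depend on $A$, and if $A$ is also assumed inverse strongly monotone and continuously differentiable.

(ii) In each separable infinite-dimensional reflexive space, one operator shows for all kernels at once that the bound $\sigma(g)$ on $\mu$ cannot be increased.

## 4. Illustrations

The first two examples show that fitting the kernel does work for large classes of operators. In Examples 4.1–4.3, $E=L_p[0,1]$ with $2<p<\infty$, and $g_0=\|\cdot\|^p/p$. If $f$ is continuous, convex and Gâteaux differentiable, then $g_0+f$ is strictly convex and strongly coercive, and hence is a kernel.

**Example 4.1.** Let $A=\nabla f$ for such an $f$. By (2.1),
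$$\langle Az-Aw,y-w\rangle\le D_f(w,z)+D_f(y,w).$$
So (1.4) holds for $g=g_0+f$ and $0<\lambda\le1$. This observation is from [8].

**Example 4.2.** Let $A:E\to E^*$ be bounded and linear, as in [1, Example 4.3]. By Kwapień's theorem, every bounded operator from a space of type 2 to a space of cotype 2 factors through a Hilbert space (see [14, Chapter 3]). Thus $\langle Ah,k\rangle=\langle V_1h,V_2k\rangle$ for bounded linear maps $V_1,V_2$ from $E$ into a Hilbert space. Then (1.4) holds for $0<\lambda\le1$ with
$$g=g_0+\tfrac12\|V_1\cdot\|^2+\tfrac12\|V_2\cdot\|^2.$$

**Example 4.3.** No ball of $E$ carries a bounded strongly convex function. Indeed, take disjointly supported $h_1,\dots,h_n$ of norm $rn^{-1/p}$, so that $\|\sum\pm h_i\|=r$. If $g$ is $\sigma$-strongly convex on the closed ball of radius $r$ about $x$, then averaging over one sign at a time gives
$$\operatorname{Ave}_\pm\,g\Big(x+\sum_{i=1}^n\pm h_i\Big)-g(x)\ge\frac\sigma2r^2n^{1-2/p}\longrightarrow\infty.$$
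So the operator of Theorem 3.5 is not dominated by a continuous convex function on any nonempty open convex subset of $E$. By Lemma 2.3, Theorem 3.8(b) also applies. Taking $p=3$, we see that the linear experiment in [1, Example 4.3] cannot be backed by a convergence theorem covering all Lipschitz monotone operators and Bregman strongly nonexpansive mappings, whichever kernels are used.

**Example 4.4.** Let $E=\ell_2$. Since $0\in\mathcal A$, Theorem 3.5 gives a firmly nonexpansive map $A$ that sends bounded sets to relatively compact sets and is as small as we wish on the unit ball. Nevertheless, for every kernel $g$, the operator $\nabla g-A$ is monotone only if $\nabla g-I$ is monotone.

## 5. Conclusion

On each separable infinite-dimensional Banach space we constructed one inverse strongly monotone operator that is dominated only by strongly convex functions, with no loss in the constant. This led to a characterization of the spaces with an equivalent 2-uniformly convex norm. It also showed that fitting the kernel to the forward operator cannot carry the convergence theorem of [1] to any other reflexive space.

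The failure of (1.3) and (1.4) involves no fixed point mapping, but our non-convergent iterations use a Bregman projection $T\ne I$. We have not determined whether one operator can prevent convergence for all kernels when $T=I$. Our results also do not address methods with vanishing step sizes, or methods that replace $\nabla g$ by a non-gradient operator, as in [19].
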